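# The Gertz–Griffin preconditioner near the central path: rate μ for a fixed training set and rate μ^{3/4} for large log-concave samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Gertz and Griffin precondition the Newton systems of an interior-point method for support vector machines by retaining only the heavily weighted observations. They bound the error by $\xi\mu^{1/2}$, where $\mu$ is the complementarity measure, and their proof gives a constant $\xi$ quadratic in the number $n$ of observations. We improve this bound without changing the preconditioner. For nonzero observations, the constant is linear in $n$. If the iterates are also feasible and centered, the error is $O(\mu)$ for every fixed training set, and this exponent is optimal.

Our main result concerns such iterates for large samples from two log-concave classes that overlap, have comparable covariances, and admit a linear classifier better than a constant. With $m$ features and penalty $\tau$, the relative error is $O(\mu^{3/4})$ when $\mu/\tau$ lies between $m\log^3 n/n$ and a small constant. The implied constant depends on the sample only through the smallest norm of an observation, and the exponent is sharp. For smaller $\mu$ and somewhat larger samples, we obtain $\mu^{3/4}+\mu^{1/2}/n$ up to a polynomial in $m\log n$.

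**Keywords** Support vector machines · Interior-point methods · Preconditioning · Log-concave distributions

## 1 Introduction

A linear support vector machine (SVM) is trained by solving a convex quadratic program. For $n$ observations with $m$ features, Ferris and Munson [9] and Fine and Scheinberg [10] compute an interior-point step in $O(nm^2)$ operations. In the approach of [9], most of this work goes into assembling an $m\times m$ matrix $M$. Jung et al. [13] lower the cost by assembling the matrix from a subset of the observations.

Gertz and Griffin [12] use a subset, chosen by a threshold, to build a preconditioner $P_{\mathcal A}$ for the conjugate gradient method. Their main result [12, Propositions 4 and 5] is

$$\|M-P_{\mathcal A}\|_2\le \xi\mu^{1/2},\qquad \kappa_2(P_{\mathcal A}^{-1}M)\le(1+\xi\mu^{1/2})^2. \tag{1}$$

Bergamaschi et al. [4] analyze a related dropping rule for general linear and quadratic programs. Both analyses compare the discarded terms with the regularization term, so their bounds deteriorate as observations are added.

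Other methods reweight the observations they select. For arbitrary data, $O(m/\epsilon^2)$ reweighted terms give relative error $\epsilon$. This is due to Batson et al. [3]; see Cohen et al. [8] and Friedland [11] for refinements. Sampling by leverage scores is faster and loses a logarithmic factor [7]. These results do not describe the threshold preconditioner, for which we know of no improvement of (1).

We first consider arbitrary nonzero observations. We reduce the constant in (1) from order $n^2$ to order $n$. For feasible centered iterates we raise the exponent from $1/2$ to $1$, without assuming strict complementarity.

Our main contribution is the removal of the factor $n$ for random data with log-concave classes, under the assumptions of Sect. 5.1. The absolute error can still grow linearly in $n$, but we show that $M$ grows as well. At feasible centered iterates the relative error is of order at most $\mu^{3/4}$ until $\mu/\tau$ falls to $m\log^3n/n$, and this order is attained. A weaker form of the bound holds for all smaller $\mu$. In the same setting, $O(m\log^3n)$ observations and one scale factor give a bounded condition number. Once the duality gap is $O(\tau m\log n)$, a condition number of $1+\epsilon$ requires only $O(m\log^3n+\epsilon^{-1}m\log n)$ observations, in place of the general $O(m/\epsilon^2)$.

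Sections 2 and 3 fix the problem and the iterates. Section 4 treats arbitrary data. The probabilistic estimates are proved in Sect. 5 and applied to the preconditioner in Sect. 6, where Propositions 7–10 are the main results.

## 2 Support vector machines

The training set consists of observations $x_i\in\mathbb R^m$ with labels $d_i\in\{-1,1\}$, for $i=1,\dots,n$. We write $R_{\min}$ and $R_{\max}$ for the smallest and largest values of $\|x_i\|_2$. A classifier is an affine function $g(x)=w^Tx-\beta$. Given $\tau>0$, one minimizes

$$f(g)=\tfrac12\|w\|_2^2+\tau\sum_{i=1}^n\bigl(1-d_ig(x_i)\bigr)_+ .$$

Let $f^*$ be the minimum value. The residuals of $g$ are $r_i=d_ig(x_i)-1$. Thus $r_i=0$ when $x_i$ lies on the hyperplane $g=d_i$, the *margin* of its class.

A classifier is optimal exactly when there are nonnegative vectors $s,z,u,v$ with

$$w=\sum_i v_id_ix_i,\qquad \sum_i v_id_i=0,\qquad u_i+v_i=\tau,\qquad s_i-z_i=r_i, \tag{2}$$

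and $v_is_i=u_iz_i=0$ for all $i$.

## 3 Interior-point methods

An iterate has $s,z,u,v>0$. Put

$$\mu=\frac{v^Ts+u^Tz}{2n},\qquad \nu=\frac{\mu}{\tau},\qquad a_i=\Bigl(\frac{s_i}{v_i}+\frac{z_i}{u_i}\Bigr)^{-1}.$$

For an index set $\mathcal A$, let $\bar x_{\mathcal A}$ be the mean of its observations with weights $a_i$, and let

$$M_{\mathcal A}=I+\sum_{i\in\mathcal A}a_i(x_i-\bar x_{\mathcal A})(x_i-\bar x_{\mathcal A})^T,\qquad M_\emptyset=I .$$

The Newton matrix $M$ of [12, (11)] is $M_{\mathcal A}$ with $\mathcal A=\{1,\dots,n\}$. For an affine function $h$, define $Q_{\mathcal A}(h)=\sum_{i\in\mathcal A}a_ih(x_i)^2$, and write $Q(h)$ for the full sum. Minimizing over the constant term of $h$ gives

$$p^TM_{\mathcal A}\,p=\|p\|_2^2+\min\{Q_{\mathcal A}(h):\nabla h=p\}. \tag{3}$$

In particular, $I\preceq M_{\mathcal A}\preceq M$.

Fix $\rho\in(0,1]$. We call an iterate *centered* if it satisfies the linear equations (2) and

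$$\rho\mu\le v_is_i\le\mu/\rho,\qquad \rho\mu\le u_iz_i\le\mu/\rho\qquad\text{for all }i.$$

Feasibility is therefore part of the definition. The inequalities are the two-sided form of [12, (14)].

Throughout, $c$ and $C$ are positive constants whose values may change between occurrences. They depend only on $\rho$ and, from Sect. 5 onward, on a parameter $\eta$ of the model. The symbol $\asymp$ denotes equality up to such constants.

**Proposition 1** *At a centered iterate with classifier $g$, we have $f(g)\le f^*+2n\mu$ and*

$$a_i\asymp\frac{\mu}{(|r_i|+\nu)^2}. \tag{4}$$

*For affine $h$, let $\Phi(h)=\sum_i\min\{1,|h(x_i)|/|r_i|\}$, where a term with $r_i=0$ counts as $1$. Then*

$$f(g+h)-f(g)\ge-C\mu\,\Phi(h). \tag{5}$$

*If $|h(x_i)|\le|r_i|+\nu$ for all $i$, then also*

$$f(g+h)-f(g)\le\tfrac12\|\nabla h\|_2^2+C\mu\,\Phi(h). \tag{6}$$

*Proof* Centrality gives $1/a_i\asymp(s_i^2+z_i^2)/\mu$. Since $\tau/2\le\max(u_i,v_i)\le\tau$, we have $\rho\nu\le\min(s_i,z_i)\le2\nu/\rho$. Moreover, $\max(s_i,z_i)=|r_i|+\min(s_i,z_i)$. This proves (4).

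Let $\psi_i(r)=v_i\max(r,0)+u_i\max(-r,0)$. By (2), $w^T\nabla h=\sum_iv_id_ih(x_i)$, so

$$f(g+h)-f(g)=\tfrac12\|\nabla h\|_2^2+\sum_i\bigl[\psi_i(r_i+d_ih(x_i))-\psi_i(r_i)\bigr].$$

Each $\psi_i$ is nonnegative and $\tau$-Lipschitz, and $\psi_i(r_i)\le\max(v_is_i,u_iz_i)\le\mu/\rho$. Hence the right side is at least $-2n\mu$, which gives the first claim.

If $|h(x_i)|<|r_i|$, the $i$th bracket has absolute value $\psi_i(r_i)|h(x_i)|/|r_i|$. Otherwise it is at least $-\psi_i(r_i)$, and it is at most $\psi_i(r_i)+\tau\nu$ when $|h(x_i)|\le|r_i|+\nu$. Summation gives (5) and (6). □

## 4 The SVM preconditioner

### 4.1 Definition

The preconditioner of Gertz and Griffin is

$$P_{\mathcal A}=M_{\mathcal A}+D_{\mathcal A},\qquad D_{\mathcal A}=\sum_{i\notin\mathcal A}a_i\operatorname{diag}(x_ix_i^T).$$

For a parameter $\gamma>0$, they choose

$$\mathcal A=\{i: a_i\|x_i\|_2^2\ge\gamma\min(1,\mu^{1/2})\}. \tag{7}$$

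For a positive definite matrix $P$, let $\kappa(P)$ be the ratio of the extreme eigenvalues of $P^{-1}M$. This ratio governs the convergence of the preconditioned conjugate gradient method. Define the relative error

$$\varepsilon(P)=\|M^{-1/2}(P-M)M^{-1/2}\|_2\le\|P-M\|_2 .$$

If $\varepsilon(P)\le1/2$, then $\kappa(P)\le1+4\varepsilon(P)$.

### 4.2 Analysis for arbitrary data

Following the constants through the proof in [12] gives $\xi=O(n^2\gamma(R_{\max}/R_{\min})^4)$. Formula (3) gives a better value.

**Proposition 2** *Suppose that $R_{\min}>0$ and that $\mathcal A$ is given by (7). At every iterate,*

$$\|M-P_{\mathcal A}\|_2\le\Bigl(1+\frac{R_{\max}}{R_{\min}}\Bigr)^2\sum_{i\notin\mathcal A}a_i\|x_i\|_2^2\le\Bigl(1+\frac{R_{\max}}{R_{\min}}\Bigr)^2n\gamma\mu^{1/2}.$$

*Proof* Use the minimizer of $Q_{\mathcal A}$ as a trial function in formula (3) for $M$. This yields

$$0\preceq M-M_{\mathcal A}\preceq\sum_{i\notin\mathcal A}a_i(x_i-\bar x_{\mathcal A})(x_i-\bar x_{\mathcal A})^T. \tag{8}$$

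When $\mathcal A$ is empty, (8) holds with any vector in place of $\bar x_{\mathcal A}$; here we take zero. In both cases $\|x_i-\bar x_{\mathcal A}\|_2\le(1+R_{\max}/R_{\min})\|x_i\|_2$. Also $\|D_{\mathcal A}\|_2\le\sum_{i\notin\mathcal A}a_i\|x_i\|_2^2$. The norm of a difference of two positive semidefinite matrices is at most the larger of their norms. □

This constant is nearly exact. Let $e$ be the vector of ones. Take $x_1=-R_{\max}e/\sqrt m$, and take $x_i=R_{\min}e/\sqrt m$ for $i>1$. With $\mu\le1$ fixed, let $a_1\to\infty$ while the other weights approach the threshold from below. The limiting error is at least

$$\bigl((1+R_{\max}/R_{\min})^2-1/m\bigr)(n-1)\gamma\mu^{1/2}.$$

If instead $x_i=0$ for $i>1$, these observations are omitted whatever their weights, and the error is unbounded. Thus (1) also needs the hypothesis $R_{\min}>0$.

For centered iterates the exponent improves. The proof divides the indices as in the analysis of degenerate complementarity problems by Monteiro and Tsuchiya [18].

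**Proposition 3** *Fix $\tau$, $\gamma$, $\rho$ and a training set with $R_{\min}>0$, and let $\mathcal A$ be given by (7). Over all centered iterates, as $\mu\to0$,*

$$\|M-P_{\mathcal A}\|_2=O(\mu),\qquad\kappa(P_{\mathcal A})=1+O(\mu).$$

*If the observations with $0<v_i^*<\tau$ at some solution affinely span $\mathbb R^m$, then $\kappa(P_{\mathcal A})=1+O(\mu^2)$. The implied constants depend on the training set.*

*Proof* The solutions of the optimality conditions form a convex set. Choose one, marked by stars, whose nonnegative variables have maximal support. Subtracting the two copies of (2) gives

$$(v-v^*)^T(s-s^*)+(u-u^*)^T(z-z^*)=\|w-w^*\|_2^2,$$

that is,

$$\|w-w^*\|_2^2+v^Ts^*+s^Tv^*+u^Tz^*+z^Tu^*=2n\mu. \tag{9}$$

If $s_i^*>0$, then $v_i=O(\mu)$ and $a_i\le v_i^2/(\rho\mu)=O(\mu)$. The case $z_i^*>0$ is the same.

Suppose that $s_i^*=z_i^*=0$. Then $r_i=0$ at every solution. Since $w^*$ is unique, so is $\beta^*$. By (9) and Proposition 1, $f(w^*,\beta)\le f^*+O(\mu^{1/2})$. The function $f(w^*,\cdot)$ is convex and piecewise linear with a unique minimizer, so $\beta-\beta^*=O(\mu^{1/2})$. Hence $r_i=O(\mu^{1/2})$, and (4) bounds $a_i$ away from zero. Thus $i\in\mathcal A$ for small $\mu$.

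All omitted weights are therefore $O(\mu)$, and Proposition 2 gives the first assertion. If $0<v_i^*<\tau$, then (9) gives $s_i,z_i=O(\mu)$, so $1/a_i=O(\mu)$. Under the spanning hypothesis, (3) yields $\|M^{-1}\|_2=O(\mu)$. Hence $\varepsilon(P_{\mathcal A})=O(\mu^2)$. □

The exponent $1$ cannot be raised in general. Take $\tau=1$ and the observations $\pm(1,0,0)$ and $\pm(2,1,1)$, labeled by their signs. On the central path the second pair has a common weight $a$ of order $\mu$ and is eventually omitted. The test vectors $(0,1,\pm1)$ then show that $\kappa(P_{\mathcal A})\ge1+4a$.

## 5 Random training sets

### 5.1 The model

From now on, the pairs $(x_i,d_i)$ are independent copies of a pair $(x,d)$. Given either label, $x$ has a log-concave density on $\mathbb R^m$. Let $\Sigma$ be the covariance of $x$, let $\pi_\pm=\Pr(d=\pm1)$, and let $L(g)=\mathbb E(1-dg(x))_+$. We assume that for some $\eta\in(0,1)$:

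- **(A1)** The covariance of each class is at least $\eta\Sigma$.
- **(A2)** $\Pr(dg(x)\le0)\ge\eta$ for every affine $g$.
- **(A3)** $\inf_gL(g)\le2\min(\pi_+,\pi_-)-\eta$.

Assumption (A2) says that the classes overlap, and it implies $\pi_\pm\ge\eta$. In (A3), $2\min(\pi_+,\pi_-)$ is the loss of the best constant classifier.

The assumptions are invariant under invertible affine maps of $x$, so they place no restriction on the condition number of $\Sigma$. They hold for two equally likely Gaussian classes with a common covariance and distinct means. In that case $\eta$ depends only on the Mahalanobis distance between the means.

Put

$$K=m\log n,\qquad K'=m\log^3n .$$

For a sufficiently large constant $C_0=C_0(\eta,\rho)$, we assume throughout Sects. 5 and 6 that

$$n\ge3,\qquad n\ge C_0K',\qquad n\tau\lambda_{\min}(\Sigma)\ge C_0. \tag{10}$$

An iterate is *admissible* if it is centered and $\nu\le1/C_0$. For affine $h$, write $\|h\|=(\mathbb E\,h(x)^2)^{1/2}$.

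Log-concavity is preserved by affine maps, by sums of independent vectors, and by conditioning on convex sets [17]. We also use the following results, whose constants are absolute. "Isotropic" means having zero mean and identity covariance.

- **(F1)** An isotropic log-concave density in dimension one or two is at most $Ce^{-c\|y\|_2}$ at $y$ [14].
- **(F2)** In dimension one, it is at least $c\min(F(y),1-F(y))$, where $F$ is its distribution function [5].
- **(F3)** In dimension $m$, it is at least $e^{-Cm}$ times its supremum when $\|y\|_2\le1/9$ [17, Theorem 5.14].
- **(F4)** Let $X_1,\dots,X_n$ be independent copies of an isotropic log-concave vector in $\mathbb R^m$. With probability at least $1-n^{-2}$, every index set $J$ and unit vector $p$ satisfy $\sum_{i\in J}(p^TX_i)^2\le C(m+|J|\log^2n)$. This follows from [1, Theorem 3.6], after appending independent Gaussian coordinates, if necessary, to bring the dimension up to $\lceil\log^2n\rceil$.
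- **(F5)** Let $N(S)$ count the points of an independent sample of size $n$ that lie in $S$. With probability at least $1-n^{-2}$, every $S$ in a class of Vapnik–Chervonenkis dimension $V\ge1$ satisfies $|N(S)-n\Pr(S)|\le C(\sqrt{n\Pr(S)V\log n}+V\log n)$; see [6, Sect. 5.1].

### 5.2 Observations near the margins

Koo et al. [16] showed that the curvature of $L$ comes from the distribution on the two margins. We need a version that is uniform in the dimension and holds for the sample. Similar estimates for log-concave slabs are used by Awasthi et al. [2], and our lower bounds follow the small-ball method of Koltchinskii and Mendelson [15]. Write $r_g=dg(x)-1$.

**Proposition 4** *The function $L$ has a minimizer $g_0$ with $\|g_0\|\le C$ and $\Pr(d=1,\ r_{g_0}<0)\ge\eta/2$. There is a constant $\epsilon_0\in(0,1/2]$ such that, for every $g$ in the ball $\mathcal B=\{g:\|g-g_0\|\le\epsilon_0\}$ and every $h$ with $\|h\|=1$,*

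$$\Pr(|r_g|\le t,\ |h|>y)\le C\min(t,1)e^{-cy}\qquad(t>0,\ y\ge0), \tag{11}$$

$$\Pr(|r_g|\le t,\ |h|\ge c)\ge ct\qquad(0<t\le1), \tag{12}$$

$$L(g)-L(g_0)\ge c\|g-g_0\|^2. \tag{13}$$

*Proof* By (A1) and $\pi_\pm\ge\eta$, the variance of an affine function $h$ within either class is comparable to its overall variance. Its class mean differs from its overall mean by at most $(\operatorname{Var}h/\eta)^{1/2}$. Hence its $L^2$ norm within either class is comparable to $\|h\|$.

We use one elementary estimate twice. If $Z$ has density at most $Ce^{-c|y|}$ and $|\alpha|+|\alpha'|\ge c$, then

$$\Pr(|\alpha+\alpha'Z|\le\epsilon)\le C\sqrt\epsilon. \tag{14}$$

For $|\alpha'|\ge\sqrt\epsilon$, this follows from the boundedness of the density. Otherwise, for small $\epsilon$, the event forces $|Z|\ge c/\sqrt\epsilon$.

*The minimizer.* By (A2), (F1) and (14), $\Pr(dg\le-c\|g\|)\ge\eta/2$ for every $g$. Thus $L(g)\ge c\|g\|$. Since $L(0)=1$, a minimizer exists and $\|g_0\|\le C$. The function $L$ is $1$-Lipschitz, so comparing $g_0$ with its mean and using (A3) gives $\operatorname{Var}g_0\ge\eta^2$. In particular, $r_{g_0}\ne0$ almost surely, and stationarity gives

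$$\mathbb E\bigl[d\,h(x)\mathbf 1\{r_{g_0}<0\}\bigr]=0\quad\text{for all affine }h.$$

With $h=1$, the two probabilities $\Pr(d=\pm1,\ r_{g_0}<0)$ have a common value $\theta$. With $h=g_0$, we get $L(g_0)=2\theta$. Assumptions (A2) and (A3) now give

$$\eta/2\le\theta\le\min(\pi_+,\pi_-)-\eta/2 .$$

So each class has mass at least $\eta/2$ on each side of its margin.

For $g\in\mathcal B$, the signs of $r_g$ and $r_{g_0}$ differ with probability at most

$$\Pr(|r_{g_0}|\le\sqrt{\epsilon_0})+\Pr(|g-g_0|\ge\sqrt{\epsilon_0})\le C\sqrt{\epsilon_0}.$$

Choose $\epsilon_0$ so that the four masses remain at least $\eta/4$, and $\operatorname{Var}g\ge\eta^2/4$, throughout $\mathcal B$. By (F1) and (F2), the slab $|r_g|\le t$ then has probability at least $ct$ in each class, for $t\le1$.

*The slab estimates.* Within the class labeled $d$, write

$$h=\alpha+\alpha'Z+\alpha''(g-d),$$

where $Z$ is affine, has mean zero and variance one, and is uncorrelated with $g$. The term in $Z$ is absent if $h$ lies in the span of $1$ and $g$. All three coefficients are bounded by $C$. Applying (F1) to the pair formed by $Z$ and the standardized $g$, and integrating over the slab, gives (11).

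The functions $g-1$ and $g+1$ have bounded norms and Gram determinant $4\operatorname{Var}g\ge\eta^2$. Hence, for at least one label $d$, the distance from $h$ to the line spanned by $g-d$ is at least $c$. For that class, $|\alpha|+|\alpha'|\ge c$. Conditional on the slab, $Z$ still has density at most $Ce^{-c|y|}$, because the slab has probability at least $ct$. By (14), there is a constant $\epsilon>0$ such that $|\alpha+\alpha'Z|>2\epsilon$ with conditional probability at least $1/2$. The remaining term of $h$ is at most $Ct$ in absolute value. This proves (12) for $t\le\epsilon/C$, and monotonicity extends it to $t\le1$.

*Growth.* For real $r$ and $y$,

$$(-r-y)_++(-r+y)_+-2(-r)_+=(|y|-|r|)_+ . \tag{15}$$

Let $\bar g=(g+g_0)/2$. Since $L(\bar g)\ge L(g_0)$,

$$L(g)-L(g_0)\ge L(g)+L(g_0)-2L(\bar g)=\mathbb E\bigl(\tfrac12|g-g_0|-|r_{\bar g}|\bigr)_+ .$$

Apply (12) at $\bar g$, with $t$ a small multiple of $\|g-g_0\|$, to obtain (13). □

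The next proposition holds for all classifiers in $\mathcal B$ at once. It therefore applies to iterates that depend on the sample.

**Proposition 5** *There is an event $\mathcal E$ of probability at least $1-1/n$ on which the following hold for every $g\in\mathcal B$, with residuals $r_i$, and every affine $h$.*

(a) *For every index set $J$, $\ \sum_{i\in J}h(x_i)^2\le C(m+|J|\log^2n)\|h\|^2$.*

(b) *For every $t>0$, at most $C(nt+K)$ indices have $|r_i|\le t$, and*

$$\sum_{|r_i|\le t}h(x_i)^2\le C\bigl(n\min(t,1)+K'\bigr)\|h\|^2 .$$

(c) *There is a constant $C_1$ such that, for $C_1K/n\le t\le1$, at least $cnt$ indices satisfy both $|r_i|\le t$ and $|h(x_i)|\ge c\|h\|$.*

*On $\mathcal E$, every minimizer of $f$ and the classifier $g$ of every admissible iterate lie in $\mathcal B$, and*

$$\|g-g_0\|\le C\Bigl(\sqrt{K/n}+\sqrt\nu+\frac1{n\tau\lambda_{\min}(\Sigma)}\Bigr). \tag{16}$$

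*Proof* Generate the sample by drawing $n$ vectors from each class and letting independent labels select among them. Part (a) follows from (F4), applied to each class after standardization.

Next apply (F5) to the sets defined by one label and at most three affine inequalities. This class has dimension $O(m)$. So every disjoint union $S$ of at most four such sets satisfies

$$|N(S)-n\Pr(S)|\le C\bigl(\sqrt{n\Pr(S)K}+K\bigr). \tag{17}$$

Let $\mathcal E$ be the event that (a) and (17) hold. Then (c) follows from (12), and the count in (b) follows from (11) with $h=1$.

Let $\|h\|=1$ and $Y=C\log n$, with $C$ large. By (11) and (17), at most $CK$ observations have $|h(x_i)|>Y$. By (a) and the Cauchy–Schwarz inequality,

$$\sum_{|h(x_i)|>Y}h(x_i)^2\le CK',\qquad\sum_{|h(x_i)|>Y}|h(x_i)|\le CK\log n. \tag{18}$$

The other observations contribute to the sum in (b) at most

$$C\int_0^Yy\,\bigl(n\min(t,1)e^{-cy}+K\bigr)\,dy\le C\bigl(n\min(t,1)+K'\bigr).$$

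This proves (b).

Now let $S$ be a half-space within one class. Integrate (17) over $0\le y\le Y$ for the sets $S\cap\{h>y\}$ and $S\cap\{h<-y\}$. Use (11) and (18) for $y>Y$. The result is

$$\Bigl|\sum_{(x_i,d_i)\in S}h(x_i)-n\,\mathbb E[h\mathbf 1_S]\Bigr|\le C(\sqrt{nK}+K\log n)\le C\sqrt{nK}.$$

This bounds the difference between the directional derivatives of the sample loss and of $nL$. Integrate it along the segment from $g_0$ to $g\in\mathcal B$, use (13), and bound the quadratic term of $f$ below by its tangent at $g_0$. We obtain

$$\frac{f(g)-f(g_0)}{n\tau}\ge c\|g-g_0\|^2-C\Bigl(\sqrt{K/n}+\frac1{n\tau\lambda_{\min}(\Sigma)}\Bigr)\|g-g_0\| .$$

If the constant in (16) is large enough, the right side exceeds $2\nu$ on the sphere of that radius about $g_0$. The sphere lies in $\mathcal B$ when $C_0$ is large. By convexity, it encloses every $g$ with $f(g)\le f(g_0)+2n\mu$. By Proposition 1, this includes the classifier of the iterate. The same argument with $\nu=0$ covers the minimizers. □

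### 5.3 Growth of the objective at small scales

Proposition 5 provides no curvature at distances below $K/n$. To reach these distances, we regard the observations well inside a margin as a random linear perturbation of $f$. The argument is a quantitative form of the classical fact that a convex function is twice differentiable almost everywhere. Random data play a similar role in the study of termination by Spielman and Teng [20].

**Proposition 6** *Let $0<\Delta\le c/\sqrt m$ and $\delta\in(0,1)$. With probability at least $1-\delta-1/n$, all $g,g'$ within distance $\Delta$ of $g_0$ satisfy*

$$f(g)+f(g')-2f^*\ge\frac{c\,\delta\tau\sqrt n}{m^3\Delta}\operatorname{Var}(g-g').$$

*Proof* Put $X=\Sigma^{-1/2}(x-\mathbb Ex)$ and write classifiers as $g=p^TX+b$. Then $\operatorname{Var}g=\|p\|_2^2$. By Proposition 4 and Markov's inequality, there are constants $c_2,C_2$ for which

$$W=\{d=1,\ g_0(x)\le1-c_2,\ \|X\|_2\le C_2\sqrt m\}$$

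has probability at least $\eta/4$. The bound on $\Delta$ ensures that $g\le1$ on $W$ whenever $\|g-g_0\|\le\Delta$.

Let $J$ index the observations in $W$. With probability at least $1-1/n$, we have $|J|\ge\eta n/8$. Condition on such a set $J$ and on the observations outside it. For $\|g-g_0\|\le\Delta$,

$$f(g)=f_1(p,b)-p^TT,\qquad T=\tau\sum_{i\in J}X_i,$$

where $f_1$ is fixed by the conditioning.

The $X_i$ with $i\in J$ are independent and log-concave. Their marginals in unit directions have densities at most $C$, by (A1) and (F1), and hence variances at least $c$. So $T$ is log-concave with covariance at least $\varsigma^2I$, where $\varsigma=c\tau\sqrt n$.

We first show that if a Borel set $U$ meets every line parallel to a coordinate vector $e_j$ in length at most $\ell$, then

$$\Pr(T\in U)\le Cm\ell/\varsigma. \tag{19}$$

Translate so that $T$ has mean zero, let $\varphi$ be its density, and put $\epsilon=1/(2m)$. For $|\alpha|\le\varsigma/9$, log-concavity and (F3) give $\varphi((1-\epsilon)y+\epsilon\alpha e_j)\ge c\,\varphi(y)$ for every $y$. Since $(1-\epsilon)^m\ge1/2$,

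$$\Pr\bigl(T\in(1-\epsilon)U+\epsilon\alpha e_j\bigr)\ge c\Pr(T\in U).$$

The integral of the left side over $\alpha$ is at most $\ell/\epsilon$. This proves (19).

Now define the convex function

$$\Psi(y)=\max_{\|g-g_0\|\le\Delta}\{p^Ty-f_1(p,b)\}.$$

On each line parallel to $e_j$, its second derivative is a positive measure of mass at most $2\Delta$. For $B>0$, let $U_j$ be the open set of points $y$ at which

$$\Psi(y+\alpha e_j)+\Psi(y-\alpha e_j)-2\Psi(y)>B\alpha^2\quad\text{for some }\alpha>0.$$

At such a point, the centered maximal function of that measure exceeds $B/2$. By the Hardy–Littlewood weak-type inequality, $U_j$ meets each such line in length at most $C\Delta/B$. Take $B=Cm^2\Delta/(\delta\varsigma)$. By (19), with probability at least $1-\delta$, the vector $T$ lies in none of the sets $U_j$.

In that case, let $(\hat p,\hat b)$ attain $\Psi(T)$. Since $\Psi(T-\alpha e_j)\ge\Psi(T)-\alpha\hat p_j$, every $g$ in the ball and every real $\alpha$ satisfy

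$$\alpha p_j-f(g)\le\Psi(T+\alpha e_j)\le\Psi(T)+\alpha\hat p_j+B\alpha^2 .$$

Also $\Psi(T)\le-f^*$. Optimizing over $\alpha$ and averaging over $j$ gives

$$f(g)-f^*\ge\frac{\|p-\hat p\|_2^2}{4Bm}.$$

Adding this inequality for $g$ and $g'$ completes the proof. □

## 6 Analysis of the SVM preconditioner for random data

Assumptions (A1)–(A3) and (10) remain in force.

### 6.1 The relative error

Let $\Lambda\ge1$ be the least number with $\operatorname{diag}(\mathbb Exx^T)\preceq\Lambda\Sigma$. For features of mean zero, $1/\Lambda$ is the smallest eigenvalue of the correlation matrix. This parameter enters only through the diagonal term $D_{\mathcal A}$.

We say that $\mathcal A$ has *width* $t>0$ if $a_i\le\mu/t^2$ for all $i\notin\mathcal A$.

**Proposition 7** *On $\mathcal E$, for every admissible iterate and every set $\mathcal A$ of width $t$,*

$$\varepsilon(P_{\mathcal A})\le C\Lambda\Bigl(\nu+\frac Kn\Bigr)\Bigl(\frac1t+\frac{K'}{nt^2}\Bigr). \tag{20}$$

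*The same bound without the factor $\Lambda$ holds for $\varepsilon(M_{\mathcal A})$.*

*Proof* Divide the omitted indices into those with $|r_i|\le t$ and the shells $2^{j-1}t<|r_i|\le2^jt$, $j\ge1$. The weights are at most $\mu/t^2$ in the first group. By (4), they are at most $C\mu/(4^jt^2)$ in shell $j$. Summing the bounds of Proposition 5(b) gives

$$Q(h)-Q_{\mathcal A}(h)\le\Theta\|h\|^2,\qquad\Theta=Cn\mu\Bigl(\frac1t+\frac{K'}{nt^2}\Bigr). \tag{21}$$

Proposition 5(c), applied to the slab $|r_i|\le\nu+C_1K/n$, and (4) give

$$Q(h)\ge q\|h\|^2,\qquad q=\frac{cn\mu}{\nu+K/n}. \tag{22}$$

Thus $Q_{\mathcal A}\ge(1-\Theta/q)Q$. By (3),

$$(1-\Theta/q)M\preceq M_{\mathcal A}\preceq M,\qquad M\succeq q\Sigma .$$

Applying (21) to the coordinate functions gives

$$0\preceq D_{\mathcal A}\preceq\Theta\operatorname{diag}(\mathbb Exx^T)\preceq\Lambda\Theta\Sigma. \tag{23}$$

Hence $\varepsilon(M_{\mathcal A})\le\Theta/q$ and $\varepsilon(P_{\mathcal A})\le\Lambda\Theta/q$. □

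The term $K/n$ in (20) does not vanish with $\mu$. It can be removed at the price of a polynomial factor.

**Proposition 8** *Suppose also that $n\ge C_0mK$ and $\sqrt n\,\tau\lambda_{\min}(\Sigma)\ge1$. Let $\delta\in(0,1)$. With probability at least $1-\delta-2/n$, for every admissible iterate and every set $\mathcal A$ of width $t$,*

$$\varepsilon(P_{\mathcal A})\le\frac{C\Lambda K^6}{\delta}\,\nu\Bigl(\frac1t+\frac{K'}{nt^2}\Bigr).$$

*Proof* Work on the intersection of $\mathcal E$ with the event of Proposition 6, taking $\Delta$ to be a large constant multiple of $\sqrt{K/n}$. This choice is permitted because $n\ge C_0mK$. In view of (20), we may assume $\nu\le K/n$. Let $g$ be the classifier of the iterate.

*Step 1: a bound for $\Phi$.* At most $CK$ indices have $|r_i|\le K/n$. Consider a shell $y/2<|r_i|\le y$, where $y=2^jK/n$ and $j\ge1$. By Proposition 5(b) and the Cauchy–Schwarz inequality, it contributes to $\Phi(h)$ at most

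$$\frac Cy\Bigl(n\min(y,1)+\sqrt{nyK'}\Bigr)\|h\|.$$

Summing over $j$ gives

$$\Phi(h)\le C\bigl(K+\|h\|\,n\log n\bigr). \tag{24}$$

*Step 2: the objective error.* Let $\hat g$ minimize $f$, and put $h=\hat g-g$. Suppose that $\|h\|\ge CK/n$ with $C$ large. The midpoint $\bar g$ of $g$ and $\hat g$ lies in $\mathcal B$. By (15) and Proposition 5(c),

$$f(g)-f^*\ge f(g)+f(\hat g)-2f(\bar g)\ge cn\tau\|h\|^2 .$$

By (5) and (24), the left side is at most $C\mu\|h\|\,n\log n$. Therefore $\|h\|\le C\nu\log n$. In all cases, then, $\|h\|\le CK\log n/n$. Another use of (5) and (24) gives

$$f(g)-f^*\le C\mu K'. \tag{25}$$

*Step 3: a lower bound for $M$.* Given $p\ne0$, let $h$ now be the minimizer in formula (3) for $M$. Scale $p$ so that $p^TMp=c_3\mu$, where $c_3$ is a small constant. Then $Q(h)\le c_3\mu$. By (4), $|h(x_i)|\le|r_i|+\nu$ for all $i$. By (22), $\|h\|\le C\sqrt K/n$. So (6), (24) and (25) give $f(g+h)-f^*\le C\mu K'$.

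By (16), both $g$ and $g+h$ lie within distance $\Delta$ of $g_0$. Proposition 6 yields

$$\frac{c\,\delta n\tau}{m^3\sqrt K}\;p^T\Sigma p\le C\mu K'\le CK'\,p^TMp .$$

Hence

$$M\succeq\frac{c\,\delta n\tau}{m^3\sqrt K\,K'}\,\Sigma. \tag{26}$$

*Step 4: the omitted terms.* Proposition 5(a) with $|J|=1$ shows that $h(x)=p^T(x-\bar x_{\mathcal A})$ satisfies $\|h\|^2\le Cm\log^2n\cdot p^T\Sigma p$. If $\mathcal A$ is empty, use $\mathbb Ex$ in place of $\bar x_{\mathcal A}$. By (8) and (21),

$$0\preceq M-M_{\mathcal A}\preceq Cm\log^2n\cdot\Theta\,\Sigma .$$

Combine this with (23) and (26). The result follows because $m\log^2n\cdot m^3\sqrt K\,K'=K^{11/2}$. □

### 6.2 The threshold rule

We can now state the replacement for (1).

**Proposition 9** *Let $\mathcal A$ be given by (7) at an admissible iterate, and put $t=R_{\min}\gamma^{-1/2}\mu^{1/4}$.*

(a) *On $\mathcal E$, if $\nu\ge K'/n$, then*

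$$\varepsilon(P_{\mathcal A})\le C\Lambda\,\frac{\gamma^{1/2}\mu^{3/4}}{\tau R_{\min}} .$$

(b) *Under the hypotheses and on the event of Proposition 8, with no lower bound on $\mu$,*

$$\varepsilon(P_{\mathcal A})\le\frac{C\Lambda K^6}{\delta}\Bigl(\frac{\gamma^{1/2}\mu^{3/4}}{\tau R_{\min}}+\frac{K'\gamma\mu^{1/2}}{n\tau R_{\min}^2}\Bigr).$$

(c) *Suppose that some feature has mean zero, that $\Lambda\ge C$, and that $R_{\max}\le2R_{\min}$. On $\mathcal E$, if $\mu\le1$ and $K'/n\le\nu\le t\le c$, then*

$$\kappa(P_{\mathcal A})\ge1+c\Lambda\,\frac{\gamma^{1/2}\mu^{3/4}}{\tau R_{\min}} .$$

*Proof* The set (7) has width $t$, and $\nu/t=\gamma^{1/2}\mu^{3/4}/(\tau R_{\min})$. Part (b) is therefore a case of Proposition 8. By (4), every set has width $c\nu$. Part (a) follows by applying (20) with width $\max(t,c\nu)$.

For (c), (4) and $R_{\max}\le2R_{\min}$ show that every index with $|r_i|>C_3t$ is omitted, for a suitable constant $C_3$. By Proposition 5(b) and (c), there is a larger constant $C_4$ such that

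$$\sum_{C_3t<|r_i|\le C_4t}h(x_i)^2\ge nt\|h\|^2 ,$$

provided $t\le1/C_4$. These indices have weights at least $c\mu/t^2$. Together with (23), this gives

$$D_{\mathcal A}\asymp\frac{n\mu}{t}\operatorname{diag}(\mathbb Exx^T).$$

Applying (21) to the empty set, with width $c\nu$, and using (22), we get $Q(h)\asymp n\tau\|h\|^2$. By (3) and (10), $M\asymp n\tau\Sigma$. Also $\varepsilon(M_{\mathcal A})\le C\nu/t$ by Proposition 7.

Consider the quotient $p^TP_{\mathcal A}p/p^TMp$. At a vector attaining $\Lambda$, it is at least $1+(c\Lambda-C)\nu/t$. At the coordinate vector of a feature with mean zero, it is at most $1+C\nu/t$. Since $\nu\le t$ and $\Lambda$ is large, the ratio of these two values proves (c). □

The hypotheses of (c) can be met. For $m\ge2$, let the classes be equally likely and uniform on the cubes $[-1,1]^m+(b\pm\frac12)e_1$. Assumptions (A1)–(A3) hold with $\eta=1/4$ for every $b$: the cubes overlap in half their volume, and the classifier $\frac23(e_1^Tx-b)$ has loss $2/3$. The second feature has mean zero, $\Lambda\ge b^2$, and $R_{\max}\le2R_{\min}$ for large $b$. Fix such a $b$. For each small $\mu$, part (c) applies to all sufficiently large $n$. Thus no bound uniform in $n$ can have an exponent larger than $3/4$.

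The same estimates control the size of $\mathcal A$. By (4) and Proposition 5(b), on $\mathcal E$ the set (7) satisfies

$$|\mathcal A|\le C\bigl(nR_{\max}\gamma^{-1/2}\mu^{1/4}+K\bigr)$$

at every admissible iterate with $\mu\le1$.

### 6.3 A fixed number of observations

One may instead prescribe the number of observations and choose those nearest the margins. Selection by distance to the margin is among the rules of Jung et al. [13]. Portnoy and Koenker [19] use a related reduction for quantile regression. Replacing the diagonal term by a single scale factor also removes $\Lambda$ from the bound.

**Proposition 10** *Let $CK'\le k\le n$. At an admissible iterate, let $\mathcal A$ consist of $k$ indices with the smallest values of $|r_i|$, and define*

$$\widetilde P=I+\sigma(M_{\mathcal A}-I),\qquad\sigma=\frac{\sum_{i=1}^na_i}{\sum_{i\in\mathcal A}a_i}.$$

*On $\mathcal E$,*

$$\kappa(\widetilde P)\le1+C\min\Bigl\{1,\ \frac{n\mu/\tau+m\log n}{k}\Bigr\}.$$

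*Proof* By Proposition 5(b), $\mathcal A$ contains the slab $|r_i|\le t$ for $t=ck/n\le1$. The lower bound on $k$ ensures that $t\ge K'/n$ and $t\ge2C_1K/n$. Put $y=\nu+C_1K/n$.

Suppose first that $y\le t$. The observations used to prove (22) belong to $\mathcal A$, so $Q_{\mathcal A}(h)\ge c(n\mu/y)\|h\|^2$. The set $\mathcal A$ has width $ct$, and (21) gives

$$Q_{\mathcal A}\le Q\le(1+Cy/t)Q_{\mathcal A}.$$

Taking $h=1$ shows that $1\le\sigma\le1+Cy/t$. By (3), $\kappa(\widetilde P)\le(1+Cy/t)^2$, which gives the claim in this case.

Suppose now that $y>t$. Then $\nu\ge t/2$, and it suffices to prove $\kappa(\widetilde P)\le C$. Proposition 5(c) and (4) give $Q_{\mathcal A}(h)\ge c(k\mu/\nu^2)\|h\|^2$. By Proposition 5(c) again, either $\mathcal A$ lies in the slab $|r_i|\le Ck/n$, or $k\ge cn$. In both cases Proposition 5(b) gives $\sum_{i\in\mathcal A}h(x_i)^2\le Ck\|h\|^2$. Hence

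$$Q_{\mathcal A}(h)\asymp(k\mu/\nu^2)\|h\|^2 .$$

Since $\nu\ge K'/(2n)$, (21) and (22) give $Q(h)\asymp n\tau\|h\|^2$ as before. Because $\sigma=Q(1)/Q_{\mathcal A}(1)$, it follows that $\sigma Q_{\mathcal A}\asymp Q$. Formula (3) completes the proof. □

With $k$ of order $K'$, the matrix $\widetilde P$ is selected, formed and factored in $O(nm+m^3\log^3n)$ operations. The construction is deterministic and computes no leverage scores. Conjugate gradients then needs $O(\log(1/\epsilon))$ iterations to reduce the error in the energy norm by a factor $\epsilon$, with a constant that depends only on $\eta$ and $\rho$.

## 7 Discussion

Three exponents describe the threshold preconditioner. Over arbitrary positive iterates, the exponent $1/2$ of Gertz and Griffin is correct, with a constant linear in $n$. For a fixed training set of nonzero observations and centered iterates, it is $1$. For the log-concave model, in the range $\mu/\tau\ge m\log^3n/n$ and uniformly in the sample size, it is $3/4$. The last statement cannot be obtained from an estimate of $\|M-P_{\mathcal A}\|_2$ alone, because that norm grows linearly with $n$ in the example of Sect. 6.2.

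Apart from Proposition 2, our bounds assume feasible iterates, whereas the implementation in [12] permits infeasible ones. The bounds of Proposition 9 involve $R_{\min}$, which may decrease with $n$ if the distribution has mass near the origin. This dependence comes from the factor $\|x_i\|_2^2$ in (7) and is absent from Propositions 7, 8 and 10. We have not optimized the factor $K^6$ in Proposition 8, and we report no numerical experiments.

The model also excludes discrete features and linearly separable classes. For such data, Propositions 2 and 3 and the general methods of [3, 7, 8] still apply. It remains open which discrete distributions admit bounds like those of Sect. 6.
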